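\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Opponent Indifference in Rating Systems:\\ A Short Proof of the Sonas Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating system is \emph{opponent indifferent} if a player expects the same rating change against every correctly rated opponent.
Bodwin and Zhang studied this property for one-dimensional, memoryless, zero-sum systems with continuous monotone skill curves, along with a relaxation to games whose win probability is within $P$ of $1/2$.
We give short, self-contained proofs of their main theorems:
\begin{itemize}
\item An opponent indifferent system admits no infinite chain of players in which each beats the previous one with probability bounded away from $1/2$.
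\item A nontrivial system satisfies the relaxation exactly when, on these games, the stakes are constant and the win probability has the form $1/2+\beta(x)-\beta(y)$. It satisfies the strong version, which allows misrated opponents, exactly when $\beta$ can also be taken linear, as in the Sonas system.
\end{itemize}
The main simplification is a symmetry argument on three ratings. It shows that winning advantages add up, without first showing that the stakes are constant.
\end{abstract}

\section{Introduction}

In chess and many other two-player games, skill is tracked by a \emph{rating system} such as Elo \cite{Elo78} or Sonas \cite{Sonas02}, which moves points from the loser of each game to the winner.
Players often have a say in whom they face, and so one would like a system in which this choice cannot be exploited.
Bodwin and Zhang \cite{BZ23} formalized this goal as \emph{opponent indifference}.
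Their work culminates in a theorem that, among nontrivial systems, a strong form of indifference between nearby opponents forces the linear skill curve of Sonas.

This paper gives a simpler proof of that theorem and of their other two main results.
The theorems are theirs, and our contribution is the argument.
It adds no hypotheses and uses only basic facts about continuous functions.

\subsection{The Model of Rating Systems}

The definitions in this introduction come from \cite{BZ23}.
Every player has a \emph{true rating}, which governs how likely they are to win, and a \emph{current rating}, which governs how many points change hands.

\begin{definition}[Rating Systems]
A \textbf{rating system} $(\sigma,\alpha)$ has two parts.
\begin{itemize}
\item The \textbf{skill curve} $\sigma:\rr^2\to[0,1]$ gives the probability that the first player wins. It is continuous, weakly increasing in its first argument, weakly decreasing in its second, and satisfies $\sigma(x,y)+\sigma(y,x)=1$.
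\item The \textbf{adjustment function} $\alpha:\rr^2\to\rr_{\ge0}$ gives the number of points that the first player takes by winning. The total stake $K(x,y):=\alpha(x,y)+\alpha(y,x)$, called the \textbf{$K$-function}, must be positive.
\end{itemize}
When current ratings are $x,y$ and true ratings are $x^*,y^*$, the first player's \textbf{expected gain} is
$$\gamma(x,x^*\mid y,y^*):=\alpha(x,y)\sigma(x^*,y^*)-\alpha(y,x)\sigma(y^*,x^*).$$
The system must be \textbf{fair}: $\gamma(x,x\mid y,y)=0$ for all $x,y$.
It is \textbf{trivial} if $\sigma\equiv1/2$.
\end{definition}

No continuity is assumed of $\alpha$ or $K$.

\subsection{The Results}

\subsubsection{Opponent Indifference and First Main Result}

\begin{definition}[Opponent Indifference]\label{def:oi}
A system is \textbf{opponent indifferent} if $\gamma(x,x^*\mid y,y)$ is a function of $x,x^*$ alone.
It is \textbf{strongly opponent indifferent} if $\gamma(x,x^*\mid y,y+\delta)$ is a function of $x,x^*,\delta$ alone.
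\end{definition}

The strong property implies the ordinary one, by taking $\delta=0$.
Even the ordinary one leaves room for very few levels of skill.
Say that a system has \textbf{full scale} if, for some $p>1/2$, there is an infinite chain $r_1<r_2<\cdots$ with every $\sigma(r_{i+1},r_i)\ge p$.

\begin{theorem}[First Main Result of \cite{BZ23}]\label{thm:one}
Let $p>1/2$. In an opponent indifferent system, a chain $r_1<\dots<r_N$ with every $\sigma(r_{i+1},r_i)\ge p$ has $N\le 2p/(2p-1)$.
In particular, the system does not have full scale.
\end{theorem}

\subsubsection{$P$ Opponent Indifference and Second Main Result}

The remedy is to ignore lopsided games.
Fix $P\in(0,1/2]$ for the rest of the paper, and call ratings $x,y$ \textbf{close} if $|\sigma(x,y)-1/2|<P$.

\begin{definition}[$P$ Opponent Indifference]\label{def:poi}
A system is \textbf{(strongly) $P$ opponent indifferent} if the corresponding condition of Definition~\ref{def:oi} holds for the games in which the two current ratings are close and the two true ratings are close.
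\end{definition}

\begin{definition}[$P$ Constant, $P$ Separable]
The $K$-function is \textbf{$P$ constant} if it takes a single value on close pairs.
The skill curve is \textbf{$P$ separable} if some weakly increasing $\beta:\rr\to\rr$, called a \textbf{bisector}, satisfies $\sigma(x,y)=1/2+\beta(x)-\beta(y)$ on close pairs.
\end{definition}

\begin{theorem}[Second Main Result of \cite{BZ23}]\label{thm:two}
For a nontrivial system, $P$ opponent indifference holds exactly when $K$ is $P$ constant and $\sigma$ is $P$ separable. The bisector can then be chosen continuous.
\end{theorem}

\subsubsection{Strong $P$ Opponent Indifference and Third Main Result}

A skill curve is \textbf{Sonas-like}, with slope $a>0$ and threshold $s>0$, if $\sigma(x,y)=1/2+a(x-y)$ whenever $|x-y|\le s$.

\begin{theorem}[Third Main Result of \cite{BZ23}]\label{thm:three}
For a nontrivial system, the following are equivalent:
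\begin{enumerate}
\item[(i)] the system is strongly $P$ opponent indifferent;
\item[(ii)] $K$ is $P$ constant, and for some constant $a$ we have $\sigma(x,y)=1/2+a(x-y)$ on close pairs;
\item[(iii)] $K$ is $P$ constant, and $\sigma$ is Sonas-like with a slope and threshold satisfying $as\ge P$.
\end{enumerate}
\end{theorem}

The summary statements in \cite[Theorem 3, Corollary 2]{BZ23} leave out nontriviality and the link between $as$ and $P$.
These conditions come from Theorem 8 and Lemma 14 of that paper, from which the summary is derived, and neither can be dropped.
A trivial system has $\gamma\equiv0$, so it has every indifference property, but it is not Sonas-like.
For the second condition, take
$$\sigma(x,y)=\tfrac12+\max\{-P/2,\ \min\{P/2,\ x-y\}\},\qquad \alpha(x,y)=\sigma(y,x).$$
This system is Sonas-like with $K\equiv1$.
It has full scale and all pairs are close, so by Theorem~\ref{thm:one} it is not even $P$ opponent indifferent.

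\subsection{Further Details on Previous Work}

\paragraph{The Original Proof.}
The only earlier proof we know is the one in \cite{BZ23}, whose arXiv numbering we use.
It first shows that $K$ is constant on suitable intervals, through four lemmas devoted mostly to ties $\sigma(x,y)=1/2$ (Lemmas 2--5).
It then deduces that the advantage $\sigma-1/2$ is additive (Lemma 6).
From there it reaches Sonas through local bisectors (Lemmas 7--8), translation invariance and Cauchy's equation (Theorems 5--6, Lemma 15), an iterative construction of a global bisector (Lemma 11), and a propagation of its slope along the line (Theorem 8).

We reverse the first two steps.
Additivity says that the advantages around a triangle sum to zero.
This claim is unchanged by rotating the triangle, so it is enough to find \emph{one} side that is not a tie, and if there is none then there is nothing to prove.
Constancy of $K$ follows at once, with no analysis of ties.
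For the strong property, we compare an opponent with an exact copy of the player, against whom the expected gain is zero.
This shows that equal rating steps give equal advantages.
As a result, our proof of Theorem~\ref{thm:three} constructs no bisector and does not use Theorem~\ref{thm:two}.

\paragraph{Borrowed Ideas.}
From \cite{BZ23} we keep the formula for the expected gain (their Lemma 1), the substitution giving $K(x,y)=K(x,x)$ away from ties (Lemma 4), the widening of an interval until it is nontrivial (Lemma 12), the passage from locally constant to constant (proof of Theorem 7), and the computations for the easy directions (Lemmas 16--17).
The additivity relation is known as Sincov's equation; see \cite{Gronau14} for its history.
For log-odds, the same triangle condition describes the Elo model \cite{BTPG18}.
Cutting an interval into equal parts is the classical method for Cauchy's equation \cite{Aczel66}.

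\paragraph{Other Work on Strategic Players.}
Ebtekar and Liu \cite{EL21} design a rating system in which players cannot profit from performing badly on purpose.
Saha, Choudhury, Pathak, and Bhat \cite{SCPB26} use simulations to show that opponent selection under Elo can lift a weaker player above a stronger one.

\section{Preliminaries}

We work with the \textbf{advantage} $f(x,y):=\sigma(x,y)-1/2$.
It satisfies $f(y,x)=-f(x,y)$ and $f(x,x)=0$, and by monotonicity
\begin{equation}\label{eq:mono}
|f(x,y)|\le f(B,A)\qquad\text{for all }x,y\in[A,B].
\end{equation}
Thus, if the endpoints of an interval are close, then so are any two of its points.

A system is (strongly) opponent indifferent \textbf{over an interval $I$} if the condition of Definition~\ref{def:oi} holds with all four arguments of $\gamma$ restricted to $I$.

\begin{lemma}\label{lem:gain}
Every rating system satisfies $\gamma(x,x^*\mid y,y^*)=K(x,y)\big(f(x^*,y^*)-f(x,y)\big)$.
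\end{lemma}
\begin{proof}
Substituting $\sigma(y^*,x^*)=1-\sigma(x^*,y^*)$ gives $\gamma(x,x^*\mid y,y^*)=K(x,y)\sigma(x^*,y^*)-\alpha(y,x)$.
By fairness, this vanishes when $(x^*,y^*)=(x,y)$, and so $\alpha(y,x)=K(x,y)\sigma(x,y)$.
\end{proof}

\section{Opponent Indifference}

This section works out what indifference means on a single interval.

\subsection{Additivity vs.\ Full Scale}

The following lemma is the heart of the paper.

\begin{lemma}\label{lem:add}
Suppose that a system is opponent indifferent over an interval $I$. Then:
\begin{enumerate}
\item[(a)] $f(x,y)+f(y,z)=f(x,z)$ for all $x,y,z\in I$;
\item[(b)] if $f(u,v)\ne0$ for some $u,v\in I$, then $K$ is constant on $I\times I$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x,y,z\in I$ we have $\gamma(x,z\mid y,y)=\gamma(x,z\mid x,x)$.
By Lemma~\ref{lem:gain}, after negating both sides, this reads
\begin{equation}\label{eq:key}
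K(x,y)\big(f(x,y)+f(y,z)\big)=K(x,x)\,f(x,z).
\end{equation}

(a) The claim is that $f(x,y)+f(y,z)+f(z,x)=0$.
This is clear if all three terms vanish.
Otherwise, rotate the names $x,y,z$ so that $f(x,y)\ne0$.
Applying \eqref{eq:key} to the triple $(x,y,y)$ gives $K(x,y)=K(x,x)$.
Now cancel this positive factor from \eqref{eq:key} for the triple $(x,y,z)$.

(b) Let $x,y\in I$. By (a), equation \eqref{eq:key} becomes $K(x,y)f(x,z)=K(x,x)f(x,z)$.
Since $f(x,v)-f(x,u)=f(u,v)\ne0$, we can pick $z\in\{u,v\}$ with $f(x,z)\neq0$.
Hence $K(x,y)=K(x,x)$.
So on $I\times I$ the function $K$ ignores its second argument, and being symmetric, it also ignores its first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:add}(a) with $I=\rr$ gives
$$(N-1)\left(p-\tfrac12\right)\le\sum_{i=1}^{N-1}f(r_{i+1},r_i)=f(r_N,r_1)\le\tfrac12,$$
which rearranges to $N\le 2p/(2p-1)$.
\end{proof}

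\subsection{Linearity under Strong Opponent Indifference}

\begin{lemma}\label{lem:linear}
Suppose that a system is strongly opponent indifferent over $[A,B]$, where $A<B$.
Then $f(x,y)=a(x-y)$ for all $x,y\in[A,B]$, with $a=f(B,A)/(B-A)$.
\end{lemma}
\begin{proof}
Cut the interval at equally spaced points $A=t_0<\dots<t_n=B$.
For $0<i<n$, strong indifference gives
$$\gamma(t_i,t_{i+1}\mid t_{i-1},t_i)=\gamma(t_i,t_{i+1}\mid t_i,t_{i+1})=0,$$
where the second game is between identical players.
By Lemma~\ref{lem:gain}, this says that $f(t_{i+1},t_i)=f(t_i,t_{i-1})$.
So the $n$ steps all have the same advantage.
By Lemma~\ref{lem:add}(a) these advantages sum to $f(B,A)$, and more generally
$$f(t_j,t_i)=\frac{j-i}{n}\,f(B,A)=a(t_j-t_i)\qquad\text{for all }i,j.$$
Let $n\to\infty$ and use the continuity of $f$.
\end{proof}

This also recovers the remaining impossibility result of \cite{BZ23}.

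\begin{corollary}
Every strongly opponent indifferent system is trivial.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:linear} on $[-R,R]$ gives $|f(x,y)|\le|x-y|/(4R)$ for all $R>\max\{|x|,|y|\}$.
\end{proof}

\section{$P$ Opponent Indifference}

It remains to pass from intervals to the whole line.
Throughout this section the system is nontrivial.
Call an interval $[A,B]$ a \textbf{window} if $0<f(B,A)<P$.

\begin{lemma}\label{lem:window}
For a nontrivial system:
\begin{enumerate}
\item[(a)] any two close ratings, equal or not, lie in the interior of a common window;
\item[(b)] if a number is assigned to each window, and windows whose interiors meet receive the same number, then all windows receive the same number.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x\le y$ be close.
The continuous function $t\mapsto f(y+t,x-t)$ lies in $[0,P)$ at $t=0$.
It is positive for large $t$, by nontriviality and \eqref{eq:mono}.
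Hence it takes a value in $(0,P)$ at some $t>0$, and $[x-t,y+t]$ is the desired window.

(b) Send each rating to the number of a window containing it in its interior.
By (a) and the hypothesis, this is a well-defined, locally constant function on $\rr$. It is therefore constant.
\end{proof}

By \eqref{eq:mono}, a (strongly) $P$ opponent indifferent system is (strongly) opponent indifferent over every window.
This is the only consequence of Definition~\ref{def:poi} that we will use.\footnote{The body of \cite{BZ23} works with a formally weaker definition: (strong) indifference over every open interval whose endpoints are close. By Lemma~\ref{lem:window}(a), every window lies inside such an interval. So our forward directions hold under that definition too, while our converse directions establish Definition~\ref{def:poi}. Theorems~\ref{thm:two} and~\ref{thm:three} thus hold for both definitions, and the two are equivalent.}

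\begin{lemma}\label{lem:K}
In a nontrivial $P$ opponent indifferent system, $K$ is $P$ constant.
\end{lemma}
\begin{proof}
On each window $K$ is constant, by Lemma~\ref{lem:add}(b).
Windows that share a point $x$ have the same constant $K(x,x)$.
By Lemma~\ref{lem:window}, one constant serves all windows, and hence all close pairs.
\end{proof}

\subsection{Characterization of $P$ Opponent Indifference}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
($\longrightarrow$) Given Lemma~\ref{lem:K}, we only need a bisector.
By Lemmas~\ref{lem:window}(a) and~\ref{lem:add}(a), $f$ is additive on every interval with close endpoints.
Using uniform continuity, cut each interval $[m,m+1]$, $m\in\mathbb{Z}$, into finitely many cells with close endpoints.
List all the cut points as $\dots<t_{-1}<t_0<t_1<\cdots$.
Define numbers $b_i$ by $b_0=0$ and $b_{i+1}-b_i=f(t_{i+1},t_i)$, and set
$$\beta(x):=b_i+f(x,t_i)\qquad\text{for }x\in[t_i,t_{i+1}].$$
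These formulas agree at the cut points, so $\beta$ is continuous and weakly increasing.

By additivity, $f(x,y)=\beta(x)-\beta(y)$ when $x,y$ lie in one cell.
For any close pair $y<x$, split $[y,x]$ at the finitely many cut points inside it, and sum this identity over the pieces.
The left sides add up to $f(x,y)$ by additivity on $[y,x]$, and the right sides telescope to $\beta(x)-\beta(y)$.
The case $x<y$ follows by antisymmetry.

($\longleftarrow$) Let $C$ be the value of $K$ on close pairs.
If $x$ and $x^*$ are each close to $y$, then Lemma~\ref{lem:gain} gives $\gamma(x,x^*\mid y,y)=C(\beta(x^*)-\beta(x))$, which does not involve $y$.
\end{proof}

\subsection{Characterization of Strong $P$ Opponent Indifference}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(i) $\longrightarrow$ (ii).
By Lemma~\ref{lem:K}, $K$ is $P$ constant.
By Lemma~\ref{lem:linear}, each window has a slope $a$ such that $f(x,y)=a(x-y)$ on it.
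Two windows whose interiors meet share two distinct points, so their slopes agree.
By Lemma~\ref{lem:window}, one slope serves all close pairs.

(ii) $\longrightarrow$ (i).
Let $C$ be the value of $K$ on close pairs.
If $x,y$ are close and $x^*,y+\delta$ are close, then Lemma~\ref{lem:gain} gives
$$\gamma(x,x^*\mid y,y+\delta)=Ca\,(x^*-x-\delta),$$
which does not involve $y$.

(ii) $\longrightarrow$ (iii).
Applying (ii) to the endpoints of a window shows that $a>0$.
Fix $y$, and let $g(t):=f(y+t,y)$ for $t\ge0$, so that $g(t)=at$ whenever $g(t)<P$.
Since $at$ is unbounded, $g$ cannot stay below $P$.
Let $s>0$ be the first point at which $g(s)=P$.
Then $g(t)=at$ on $[0,s)$, and by continuity on $[0,s]$.
In particular $s=P/a$, whatever $y$ is.
With antisymmetry, this gives $f(x,y)=a(x-y)$ whenever $|x-y|\le s$.

(iii) $\longrightarrow$ (ii).
If $|x-y|\ge s$, then $|f(x,y)|\ge as\ge P$ by monotonicity.
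So every close pair has $|x-y|<s$, where the linear formula applies.
\end{proof}

\end{document}
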